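# Cooperating Biases: The Norm–Sharpness Frontier of Two-Layer ReLU Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that the learning rate $\eta$ of gradient descent trades a small weight norm for a low sharpness. We determine this trade-off among the interpolating two-layer ReLU networks with biases and unrestricted width. The data are $n$ sub-Gaussian points on a sphere with binary labels, in dimension $\operatorname{polylog}(n)\le d\le n$. Rates hold up to powers of $\log n$ and of the sub-Gaussian constant.

First, an interpolator $\theta$ with top Hessian eigenvalue $S$ has absolute test error at most $(d\|\theta\|^3\sqrt S/n)^{1/2}$ whenever this quantity is small. Second, the least squared norm that fits random labels with $S\le 2/\eta$ is $\max\{(n/d)^{1/2},(n/d)^{2/3}\eta^{1/3},\eta\}$, for every feasible $\eta$. Hence the first bound becomes informative at the optimal sample size. Third, the two biases together can be polynomially stronger than either one. On a mixture of $d$ XOR problems, the interpolator of least norm needs $d^3$ samples to reach small absolute error, and the flattest interpolator, with ties broken by norm, fails in expectation at every polynomial sample size. Norm minimization under an intermediate sharpness constraint succeeds with $d^2$ samples.

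These results describe the linearly stable minima. We do not prove which of them gradient descent reaches.

## 1. Introduction

An overparameterized network can fit its training data in many ways, so its test error depends on which solution the optimizer selects. For *gradient descent (GD)*,

$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),$$

two selection principles have received most of the attention. With small steps and small initialization, GD favors solutions of small norm in several tractable models (Woodworth et al., 2020). With large steps, a minimum is linearly stable only if its *sharpness* $\|\nabla^2\mathcal L\|$ is at most $2/\eta$ (Wu et al., 2018). In practice, training often runs at this threshold, the *Edge of Stability* (Cohen et al., 2021).

Matveev et al. (2025) observed that the two principles compete. In their experiments, raising $\eta$ past a critical value lowers the final sharpness and raises the final norm, and the test loss is often smallest in between. They conjectured that no single bias accounts for generalization in neural networks. As evidence, they compared idealized norm and sharpness minimizers in a diagonal linear network, mainly on one data point.

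This leaves three questions for nonlinear networks. Which combination of norm and sharpness controls the test error? How much norm does a given reduction in sharpness cost? And can the two biases together learn a task from a sample on which each of them fails? We answer these questions for two-layer ReLU networks in high dimension.

### 1.1. Contribution

We assume binary labels and sub-Gaussian inputs on a sphere, with $\operatorname{polylog}(n)\le d\le n$. Errors are measured in absolute loss. Up to powers of $\log n$ and of the sub-Gaussian constant, we prove the following.

(i) **A joint complexity measure.** Interpolators of any width generalize once $n\gg d\|\theta\|^3\sqrt S$ (Theorem 2.1). The classical condition in terms of the norm alone is $n\gg d\|\theta\|^4$. Ours is never more demanding and can be less so by a polynomial factor.

(ii) **The frontier for random labels.** We determine the least squared norm of a stable interpolator at every feasible learning rate (Theorem 2.3). It is first constant, then grows like $\eta^{1/3}$, and finally grows like $\eta$. For any label distribution, a stable interpolator whose squared norm lies well below this curve generalizes.

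(iii) **A task that needs both biases.** On a mixture of $k\le d$ XOR problems, norm minimization needs $dk^2$ samples. Under an intermediate sharpness constraint, $dk$ samples suffice. For $dk\ll n\ll dk^2$, the worst error of an approximate norm minimizer is U-shaped in $\eta$, and we locate both transitions (Theorem 3.1). For $k\gg\sqrt d$, the flattest interpolator of least norm also fails in expectation (Theorem 3.2). This confirms the conjecture of Matveev et al. for ReLU networks, in the sense of idealized minimizers in which they examined it.

### 1.2. Notation and Outline

We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{z,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\hat{\mathbb E}$ is the sample average. For $x\in\mathbb R^d$ we set $\tilde x=(x,1)$. The matrices $X_A$ and $\tilde X_A$ have rows $x_i$ and $\tilde x_i$ for $i\in A$, and $\tilde X=\tilde X_{[n]}$. With $K$ as in (1) below, put

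$$L=\log n,\qquad \Lambda=KL,\qquad m=n/d .$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. **We write $A\lesssim B$ for $A\le\Lambda^CB$.** We always assume that $n$ exceeds a sufficiently large constant.

Section 2 states the results for general distributions, Section 3 treats the mixture, and Section 4 discusses limitations. Complete proofs are in the appendix.

### 1.3. Related Works

**Generalization and Norm.** Width-independent bounds for two-layer networks are due to Neyshabur et al. (2015) and Bach (2017), among others. In our scaling they have order $\|\theta\|^2/\sqrt m$. Bubeck et al. (2020) memorize data approximately with nearly optimal total weight, which corresponds to the case $\eta=0$ of our frontier. Lemma C.2 borrows two of their ideas: derivative neurons, and profiles without low-order Hermite coefficients. The new difficulty is to make every neuron rarely active and to control the Hessian.

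**Generalization and Sharpness.** Mulayoff et al. (2021) and Nacson et al. (2023) showed that sharpness bounds a norm in which rarely active neurons are discounted. We use a version of this observation. On the ball, the resulting rates suffer from the curse of dimensionality (Liang et al., 2025a). On the sphere, flat networks can memorize (Liang et al., 2025b). Without biases, the Hessian trace is comparable to a weighted norm (Wu & Su, 2023). With biases, Wen et al. (2023) showed that its minimizers can memorize with one neuron per sample. Our formula for the minimal sharpness adapts their argument.

**Both Quantities Together.** PAC-Bayes bounds combine the norm with the loss under perturbations of finite size (Neyshabur et al., 2017). Linear stability controls only the Hessian at one point, which does not see the activation changes such perturbations cause. Cheng et al. (2026) compare pairs of sharpness and complexity measures empirically. Jacot (2023) argued that large learning rates can exclude undesirable low-norm minima of very deep networks. Ahn et al. (2023) linked large steps to threshold neurons in a sparse coding model related to ours. For the effect of the step size in diagonal linear networks, see Even et al. (2023). We know of no earlier matching bounds for the norm–sharpness frontier of ReLU networks, and of no earlier separation as in (iii).

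## 2. The Price of Flatness

### 2.1. Setting

Let $(x_i,y_i)$, $i\in[n]$, be independent copies of $(x,y)$. For some $K\ge1$ we assume

$$\|x\|=\sqrt d,\qquad y\in\{\pm1\},\qquad \sup_{\|v\|=1}\mathbb E\,e^{\langle v,x\rangle^2/K^2}\le2,\qquad K^2L^6\le d\le n. \tag{1}$$

The uniform distributions on the sphere and on the hypercube have $K=O(1)$. We consider networks of arbitrary finite width,

$$f_\theta(x)=\sum_ja_j\,\sigma(\langle u_j,\tilde x\rangle),\qquad \|\theta\|^2=\sum_j\big(a_j^2+\|u_j\|^2\big),$$

with training loss $\mathcal L(\theta)=\frac12\hat{\mathbb E}(f_\theta(x)-y)^2$. We call $\theta$ an *interpolator* if $\mathcal L(\theta)=0$.

Let $\phi_j=(\sigma(\langle u_j,\tilde x_i\rangle))_{i\in[n]}$, and let $D_j$ be the diagonal matrix with entries $\mathbf 1\{\langle u_j,\tilde x_i\rangle>0\}$. The Gram matrix of the gradients $\nabla_\theta f_\theta(x_i)$ and the sharpness are

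$$H(\theta)=\sum_j\big(\phi_j\phi_j^\top+a_j^2D_j\tilde X\tilde X^\top D_j\big),\qquad S(\theta)=\frac{\|H(\theta)\|}{n}. \tag{2}$$

At an interpolator with no vanishing preactivation, $S(\theta)=\|\nabla^2\mathcal L(\theta)\|$. At a kink, (2) follows the usual convention $\sigma'(0)=0$. The Hessian in the output weights exists everywhere and has norm

$$S_{\rm out}(\theta)=\frac1n\Big\|\sum_j\phi_j\phi_j^\top\Big\|\le S(\theta).$$

For $\eta\ge0$, an interpolator is *$\eta$-stable* if $\eta S(\theta)\le2$. The *norm–sharpness frontier* is

$$N(\eta)=\inf\{\|\theta\|^2:\theta\text{ is an $\eta$-stable interpolator}\}.$$

The test error is $\mathcal R(\theta)=\mathbb E|f_\theta(x)-y|$, and $\hat{\mathcal R}$ is its empirical version. The zero network has $\mathcal R=1$. The misclassification probability is at most $\mathcal R$, and the mean squared error is at least $\mathcal R^2$.

### 2.2. Generalization

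**Theorem 2.1** (Joint bound)**.** *Assume (1). With probability at least $1-n^{-2}$, every network with $\|\theta\|^2\le n$ satisfies*

$$|\mathcal R(\theta)-\hat{\mathcal R}(\theta)|\lesssim\Big(\frac{\|\theta\|^3\sqrt{S_{\rm out}(\theta)}}{m}\Big)^{1/2}+\frac{\|\theta\|^2}{m}+\frac1n, \tag{3}$$

*and every interpolator satisfies*

$$\min\{\mathcal R(\theta),1\}\lesssim\Big(\frac{\|\theta\|^3\sqrt{S(\theta)}}{m}\Big)^{1/2}. \tag{4}$$

*Proof sketch:* A unit neuron with mean activation $e$ correlates with random signs at level $\sqrt{e/m}$. The sharpness bounds the sum of the squared mean activations. Hölder's inequality combines this with the norm. The full proof is in Appendix B. □

With weight decay, the bound depends on the hyperparameters only.

**Corollary 2.2.** *On the same event, let $\theta$ be a fixed point of GD on $\mathcal L+\frac\omega2\|\theta\|^2$, with $\omega\ge1/n$. If $S_{\rm out}(\theta)\le2/\eta$, as linear stability requires, then*

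$$|\mathcal R(\theta)-\hat{\mathcal R}(\theta)|\lesssim\big(m\,\omega^{3/2}\eta^{1/2}\big)^{-1/2}+(m\omega)^{-1}+n^{-1}.$$

Indeed, $\langle\theta,\nabla_\theta f_\theta\rangle=2f_\theta$ gives $\omega\|\theta\|^2=2\hat{\mathbb E}[(y-f_\theta)f_\theta]\le\frac12$, and (3) applies.

### 2.3. The Frontier

Define

$$\eta_{\max}=\frac{n}{\sqrt{d+1}},\qquad N_\star(\eta)=\max\big\{m^{1/2},\;m^{2/3}\eta^{1/3},\;\eta\big\}.$$

The three terms dominate for $\eta\le m^{-1/2}$, for $m^{-1/2}\le\eta\le m$, and for $\eta\ge m$, respectively.

**Theorem 2.3** (Frontier)**.** *Assume (1). With probability at least $1-2n^{-2}$, the following hold for all $\eta\ge0$.*

*(i) An $\eta$-stable interpolator exists if and only if $\eta\le\eta_{\max}$. In that case $\eta/2\le N(\eta)\lesssim N_\star(\eta)$.*

*(ii) Every $\eta$-stable interpolator satisfies*

$$\min\{\mathcal R(\theta),1\}\lesssim\big(\|\theta\|^2/N_\star(\eta)\big)^{3/4}.$$

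*In particular, if $y$ is a uniform sign independent of $x$, then $N_\star(\eta)\lesssim N(\eta)\lesssim N_\star(\eta)$ on $[0,\eta_{\max}]$.*

*(iii) If $m\le\eta\le\eta_{\max}$, then some $\eta$-stable interpolator has $\|\theta\|^2\lesssim N(\eta)$ and $\mathcal R(\theta)\ge1-1/n$.*

*Proof sketch:* The main step fits arbitrary labels with neurons that are active on a fraction $p$ of the sample. This costs squared norm $\sqrt{m/p}$ and sharpness $\sqrt m\,p^{3/2}$. Eliminating $p$ gives the cube root. For $\eta\ge m$, each neuron instead stores a small block of samples. The full proof is in Appendix C. □

The networks constructed for this theorem have width $O(n^2)$ and no vanishing preactivation. The theorem therefore remains true if only twice differentiable minima are admitted.

Part (ii) has two consequences. On random labels, any stable interpolator that GD may reach obeys a norm lower bound that grows with $\eta$. Moreover, no bound in terms of $\|\theta\|$ and $\eta$ that is valid under (1) can certify generalization above the curve $N_\star$, up to the factor $\Lambda^C$, because pure noise is interpolated there.

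## 3. A Task That Needs Both Biases

Raising $\eta$ makes memorization more expensive. This helps if the target is built from rarely active neurons, whose cost is unaffected by a moderate sharpness constraint. We now study such a target.

Fix an integer $\ell\ge2$. Draw $k$ independent, uniformly random orthonormal pairs $(e_g,e_g')$ in $\mathbb R^d$, and let $P_g$ project onto the plane spanned by the $g$-th pair. Place $2\ell$ centers in each plane:

$$\mu_{g,j}=\cos(\pi j/\ell)\,e_g+\sin(\pi j/\ell)\,e_g',\qquad g\in[k],\ j\in[2\ell].$$

To draw an example, choose $(g,j)$ uniformly, choose a uniform unit vector $\xi$ orthogonal to plane $g$, and set

$$x=\lambda\mu_{g,j}+\sqrt{d-\lambda^2}\,\xi,\qquad y=(-1)^j. \tag{5}$$

For $\ell=2$ this is a mixture of $k$ XOR problems. We assume

$$L\le\lambda\le\frac{\sqrt d}{L^4},\qquad \max\{d,k\}\le n,\qquad k\le d\Big(\frac{d}{\lambda^2L}\Big)^{\ell/2-1}. \tag{6}$$

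Given the planes, (1) holds with $K=C\lambda$, because $|\langle v,x\rangle|\le\lambda+\sqrt d\,|\langle v,\xi\rangle|$ for unit $v$. The test error is computed with the planes fixed, while probabilities refer to the planes and the sample. Here $n$ must exceed a constant depending on $\ell$. The exponents hidden in $\lesssim$ do not depend on $\ell$.

An implicit bias is rarely exact, so for $\gamma\ge1$ we consider all approximate minimizers:

$$\mathcal M_{\eta,\gamma}=\{\theta:\theta\text{ is an $\eta$-stable interpolator and }\|\theta\|^2\le\gamma N(\eta)\}.$$

The choice $\eta=0$ is pure norm minimization. The choice $\eta=\eta_{\max}$ is sharpness minimization with ties broken by norm.

**Theorem 3.1** (U-shaped test error)**.** *Assume (5) and (6). With probability at least $1-1/n$, the following hold for all $\eta\in[0,\eta_{\max}]$ and $\gamma\ge1$.*

*(i) Every $\theta\in\mathcal M_{\eta,\gamma}$ satisfies $\mathcal R(\theta)\ge1-\Lambda^C\gamma N_\star(\eta)/k$.*

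*(ii) Every $\theta\in\mathcal M_{\eta,\gamma}$ satisfies*

$$\min\{\mathcal R(\theta),1\}\lesssim\gamma\Big[\min\Big\{\frac k{\sqrt m},\Big(\frac{k^3}{m^2\eta}\Big)^{1/4}\Big\}+\Big(\frac\eta m\Big)^{1/2}\Big].$$

*(iii) If $\eta\ge m$, then some $\theta\in\mathcal M_{\eta,\Lambda^C}$ satisfies $\mathcal R(\theta)\ge1-1/n$.*

*Proof sketch:* A unit neuron has correlation $\lesssim1/k$ with the labels, so any useful network has squared norm $\gtrsim k$. Whenever memorization is cheaper than this, norm minimization fails. Conversely, neurons confined to single clusters interpolate with squared norm $\lesssim k+\eta$, and Theorem 2.1 applies. The full proof is in Appendix D. □

Suppose that $k\ll m\ll k^2$ and $\gamma\lesssim1$, where $\ll$ leaves room for a sufficiently large power of $\Lambda$. Theorem 3.1 then gives three phases.

| Learning rate | Test error on $\mathcal M_{\eta,\gamma}$ |
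|---|---|
| $\eta\ll k^3/m^2$ | at least $1-o(1)$ for every member |
| $k^3/m^2\ll\eta\ll m$ | $o(1)$ for every member |
| $m\le\eta\le\eta_{\max}$ | at least $1-o(1)$ for some member, when $\gamma=\Lambda^C$ |

The last row leaves open whether exact norm minimization could rescue the flattest interpolators. The next theorem rules this out for $k\gg\sqrt d$.

**Theorem 3.2** (The flattest interpolator)**.** *Assume (5), (6) and $d\ge\Lambda^{10}$. Almost surely, the norm attains its minimum over the interpolators of minimal sharpness, and all minimizers $\theta_{\rm flat}$ represent the same function. Moreover,*

$$\mathbb E\min\{\mathcal R(\theta_{\rm flat}),2\}\ge1-\Lambda^C\sqrt d/k .$$

*Proof sketch:* Minimal sharpness forces each neuron to serve one sample. Minimal norm makes it a hard-margin separator of that sample from the others. This separator barely changes when the cluster center is removed from the sample, so it has little preference for its own cluster. The full proof is in Appendix E. □

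For example, take $\ell=2$, $k=d$ and $\lambda=\log^2d$. Let $n\ge d$ be polynomial in $d$, fix $\varepsilon>0$, and let $d\to\infty$.

- **Minimal norm** has error at least $1-o(1)$ for $n\le d^{3-\varepsilon}$, and error $o(1)$ for $n\ge d^{3+\varepsilon}$.
- **Minimal sharpness**, with ties broken by norm, has expected error at least $1-o(1)$.
- **Minimal norm subject to $S\le2/d$** has error $o(1)$ for $n\ge d^{2+\varepsilon}$.

*Remark* 3.3. Theorem 3.1 also covers computationally easy tasks. Take $\lambda=d^{1/3}$, $k=d^a$ and $\ell>6a$ for a large constant $a$, with $n$ polynomial in $d$. The hidden factors are at most $d^C$, so the gap between $dk$ and $dk^2$ persists. Yet the clusters can be read off from pairwise inner products. With high probability, these are $\lambda^2\pm C\sqrt{dL}$ within a cluster and at most $\lambda^2\cos(\pi/\ell)+C\sqrt{dL}$ otherwise.

## 4. Discussion

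In our setting, the conflict between norm and sharpness is what makes their combination useful. A sharpness constraint raises the least squared norm needed to fit noise from $N_\star(0)$ to $N_\star(\eta)$. A target made of sparse features keeps its cost over a long range of $\eta$. Once noise has become more expensive than the target, norm minimization generalizes. For $\eta\ge m$, the bound $\|\theta\|^2\ge\eta/2$ makes all targets equally expensive up to the hidden factors, and the guarantee disappears.

**Limitations.** Theorem 2.1, Corollary 2.2 and the norm lower bounds cover every stable solution of the stated type, including any that GD finds. The separation in Section 3 concerns idealized minimizers, and we do not prove that GD approaches the frontier. Our failure statements concern the absolute and squared test losses, not the sign of the prediction. For $m\le\eta<\eta_{\max}$, failure is shown for an approximate minimizer only. Deeper networks and low-dimensional inputs are not covered.

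## A. Auxiliary Results

Throughout the appendix, $q=\lceil L\rceil$. We use the following standard facts.

**(F1) Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|Z|^j\le\frac{j!}2vb^{j-2}$ for all $j\ge2$, then $|\hat{\mathbb E}Z-\mathbb EZ|\le\sqrt{2vs/n}+bs/n$ with probability at least $1-2e^{-s}$.

**(F2) Symmetrization and contraction** (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). If each $\varphi_y$ is $1$-Lipschitz with $\varphi_y(0)=0$, and the $\varepsilon_i$ are independent uniform signs, then

$$\Big\|\sup_f|(\hat{\mathbb E}-\mathbb E)\varphi_y(f(x))|\Big\|_{L^q}\le4\Big\|\sup_f|\hat{\mathbb E}\,\varepsilon f(x)|\Big\|_{L^q}.$$

**(F3) Polynomial inequalities of Markov and Bernstein** (Borwein & Erdélyi, 1995). If $\deg Q\le M$, then $\sup_I|Q'|\le\frac{2M^2}{|I|}\sup_I|Q|$ on every interval $I$, and $|Q'(0)|\le M\sup_{[-1,1]}|Q|$.

**(F4) Mehler's formula.** Let $(G,Y)$ be centered and jointly Gaussian, with $G$ standard normal and $\rho^2=\operatorname{Var}\mathbb E[G\mid Y]$. If $h(G)$ is orthogonal to all polynomials in $G$ of degree below $M$, then $\|\mathbb E[h(G)\mid Y]\|_{L^2}\le|\rho|^M\|h(G)\|_{L^2}$.

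**(F5) Carathéodory's theorem.** The mean of an integrable random vector in $\mathbb R^s$ is a convex combination of $s+1$ values that it takes on any prescribed set of full measure. A nonnegative combination of vectors in $\mathbb R^s$ can be rewritten using at most $s$ of them.

**Lemma A.1.** *With probability at least $1-n^{-3}$:*

*(a) $|\langle x_i,x_{i'}\rangle|\le CK\sqrt{dL}\le d/L^2$ for $i\ne i'$, and $\|x_i\|_\infty\le CK\sqrt L$ for all $i$;*

*(b) $\|\tilde X_A\|^2\le CK^2(d+|A|L)$ for all $A\subset[n]$. In particular, $S(\theta)\lesssim\|\theta\|^2$ for all $\theta$.*

*Proof.* For a fixed unit vector $v$, assumption (1) and Markov's inequality give

$$\mathbb P\Big(\sum_{i\in A}\langle v,x_i\rangle^2\ge K^2s\Big)\le2^{|A|}e^{-s}. \tag{7}$$

For (a), take $|A|=1$ and $s=CL$, with $v$ a coordinate vector or, conditionally, $x_{i'}/\sqrt d$. For (b), take $s=C(d+|A|L)$ and a union bound over all $A$ and a $\frac12$-net of size $5^d$. The column of ones adds at most $|A|$. Finally, (2) gives $S(\theta)\le\|\theta\|^2\|\tilde X\|^2/n$. □

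We call a sample *typical* if (a) and (b) hold. For such a sample, let $w\sim\mathcal N(0,\mathrm{Id}/d)$ and $G_i=\langle w,x_i\rangle$. Each $G_i$ is standard normal. Given $p\in[1/n,1/4]$, define $t$ by $\mathbb P(G_1>t)=p$, and let $I=[t+1/L,\,t+2/L]$.

**Lemma A.2.** *The standard normal density is at least $cp$ on $I$. If $|A|\le2q$, then the covariance $\Sigma$ of $(G_i)_{i\in A}$ satisfies $\|\Sigma-\mathrm{Id}\|\le3/L$, and*

$$\mathbb P(G_i>t\text{ for all }i\in A)\le(Cp)^{|A|}.$$

*Proof.* We have $\frac12\le t\le\sqrt{2L}$, and the normal hazard rate at $z\ge0$ lies between $z$ and $z+1$. Hence the density at $t$ is at least $p/2$. It changes by a bounded factor on $[t,t+2/L]$.

The bound on $\Sigma$ follows by summing rows and using Lemma A.1(a). With $\delta=3/L$, the joint density is at most $(\frac{1+\delta}{1-\delta})^{|A|/2}$ times that of $\mathcal N(0,(1+\delta)\mathrm{Id})$. Finally, $\mathbb P(G_1>t/\sqrt{1+\delta})\le p\,e^{(t+1)t\delta}\le Cp$. □

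**Lemma A.3.** *Every interpolator satisfies $\|\theta\|^2S(\theta)\ge1$ and $S(\theta)\ge2\sqrt{d+1}/n$.*

*Proof.* The label vector equals $\sum_ja_j\phi_j$ and has squared norm $n$. Thus $1\le S_{\rm out}(\theta)\sum_ja_j^2$. Moreover, for each $i$,

$$H_{ii}=\sum_{j:\,\phi_{ji}>0}\big(\phi_{ji}^2+(d+1)a_j^2\big)\ge2\sqrt{d+1}\sum_j|a_j|\phi_{ji}\ge2\sqrt{d+1}. \tag{8}$$

□

## B. Proof of Theorem 2.1

**Step 1: Single neurons.** Put $Z_u=\sigma(\langle u,\tilde x\rangle)$ and $e(u)=\mathbb EZ_u$. For unit $u$, assumption (1) gives $\mathbb P(Z_u>\Lambda)\le n^{-2}$ and $(\mathbb EZ_u^{2j})^{1/2}\le j!(CK)^j$. Splitting at $\Lambda$ and using Cauchy–Schwarz,

$$\mathbb EZ_u^j\le\Lambda^{j-1}e(u)+j!(CK)^j/n .$$

So (F1) applies to $Z_u$ and to $\varepsilon Z_u$, with $v=C\Lambda^2(e(u)+1/n)$ and $b=C\Lambda$. Let $\Xi$ be the least number such that

$$|\hat{\mathbb E}Z_u-e(u)|+|\hat{\mathbb E}\,\varepsilon Z_u|\le\Xi\Big(\sqrt{e(u)/m}+1/m\Big)\quad\text{for all unit }u. \tag{9}$$

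The map $u\mapsto Z_u$ is $\sqrt{d+1}$-Lipschitz. Apply (F1) with $s=CdL$ on an $n^{-3}$-net of size $(3n^3)^{d+1}$. This shows that $\Xi\lesssim1$ with probability at least $1-n^{-d}$. Since $\Xi\le n^2$ always and $d\ge2q$, we also have $\|\Xi\|_{L^q}\lesssim1$.

**Step 2: Networks.** Define the population quantity $T(\theta)=(\sum_je(u_j)^2)^{1/2}$. If $\|\theta\|\le r$ and $T(\theta)\le T$, then homogeneity, (9) and two applications of Cauchy–Schwarz give

$$|\hat{\mathbb E}\,\varepsilon f_\theta|\le\Xi\sum_j|a_j|\Big(\sqrt{\frac{\|u_j\|e(u_j)}m}+\frac{\|u_j\|}m\Big)\le\Xi\Big(\sqrt{\frac{r^3T}m}+\frac{r^2}m\Big).$$

Use (F2) with $\varphi_y(z)=|z-y|-1$, followed by Markov's inequality for the $q$-th moment. With probability at least $1-n^{-3}$, all such networks satisfy $|\mathcal R-\hat{\mathcal R}|\lesssim\sqrt{r^3T/m}+r^2/m$.

If $\|\theta\|^2\le n$, then $T(\theta)\le2n$. Take a union bound over the $O(L^2)$ dyadic pairs with $r\in[1/n,2\sqrt n]$ and $T\in[n^{-4},4n]$, and round up. For all such $\theta$ we obtain

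$$|\mathcal R(\theta)-\hat{\mathcal R}(\theta)|\lesssim\sqrt{\|\theta\|^3T(\theta)/m}+\|\theta\|^2/m+1/n. \tag{10}$$

**Step 3: Sharpness.** When $\Xi\lesssim1$, inequality (9) implies $e(u)\lesssim\hat{\mathbb E}Z_u+\|u\|/m$ for every $u$. Also,

$$\sum_j(\hat{\mathbb E}Z_{u_j})^2=n^{-2}\sum_j\langle\phi_j,\mathbf 1\rangle^2\le S_{\rm out}(\theta).$$

Hence $T(\theta)\lesssim\sqrt{S_{\rm out}(\theta)}+\|\theta\|/m$. Substituting this into (10) proves (3).

For an interpolator, set $\Gamma=\|\theta\|^3\sqrt{S(\theta)}/m$. Lemma A.3 gives $\Gamma\ge\|\theta\|^2/m$. Since $1=|f_\theta(x_1)|\le\frac12\sqrt{d+1}\,\|\theta\|^2$, we also have $\|\theta\|^2/m\ge1/n$. If $\Gamma\ge1$, then (4) is trivial. Otherwise $\|\theta\|^2\le n$, and every term on the right of (3) is at most $\sqrt\Gamma$. □

## C. Proof of Theorem 2.3

We first pass from measures to finite networks. Write $A(u)=\{i:\langle u,\tilde x_i\rangle>0\}$.

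**Lemma C.1.** *Fix a typical sample. Let $\pi$ be a finite signed measure with bounded support in $\mathbb R^{d+1}$, such that $|\pi|$ gives no mass to the hyperplanes $\langle u,\tilde x_i\rangle=0$. Suppose that $|\int\sigma(\langle u,\tilde x_i\rangle)\,d\pi-y_i|\le n^{-4}$ for all $i$. Then there is an interpolator of width $O(n^2)$, with no vanishing preactivation, such that*

$$\|\theta\|^2\le2\int\|u\|\,d|\pi|+\frac1n,\qquad S(\theta)\lesssim\frac1n\max_i\int\mathbf 1\{i\in A(u)\}\,(d+|A(u)|)\,\|u\|\,d|\pi|+\frac1{n^2}.$$

*Proof.* By homogeneity, we may assume that $\pi$ lives on the unit sphere. An atom of mass $\pm\alpha$ at $u$ corresponds to the neuron with weights $(\pm\sqrt\alpha,\sqrt\alpha\,u)$. This neuron has squared norm $2\alpha$. It contributes $\alpha H_u$ to (2), where

$$H_u=D\tilde X(uu^\top+\mathrm{Id})\tilde X^\top D\preceq2\|\tilde X_{A(u)}\|^2D$$

and $D$ is the diagonal indicator of $A(u)$. By (F5), there are $O(n^2)$ atoms off the hyperplanes that reproduce the total mass, the $n$ outputs, and $\int H_u\,d|\pi|$. The upper bound on $H_u$ is diagonal, so integrating it and using Lemma A.1(b) bounds the sharpness.

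It remains to correct the outputs. The unit vector along $(x_i,-d/2)$ has preactivation at least $\frac12$ on sample $i$ and negative preactivation on all others. An atom of mass at most $2n^{-4}$ there removes the $i$-th error. These atoms add at most $1/n$ to $\|\theta\|^2$ and at most $n^{-2}$ to $S$. □

**Lemma C.2** (Sparse memorization)**.** *For a typical sample, any labels in $\{\pm1\}$, and any $p\in[\frac1{4m},\frac14]$, there is an interpolator with*

$$\|\theta\|^2\lesssim\sqrt{m/p},\qquad S(\theta)\lesssim\sqrt m\,p^{3/2}.$$

*Proof.* Take $w,G_i,t,I$ as in Lemma A.2. Expectations in this proof are over $w$. Note that $np\ge d/4\ge1$.

**Step 1: A localized oscillating profile.** Let $M=\lceil4L^2\rceil$, and let $z$ be the affine coordinate that maps $I$ onto $[-1,1]$. Set $h=(1-z^2)^{M+1}Q(z)$ on $I$ and $h=0$ elsewhere. Choose $Q\ne0$ of degree at most $M$ such that $h(G_1)$ is orthogonal to all polynomials of degree below $M$. This is possible because there are $M$ linear conditions on $M+1$ coefficients. Normalize so that $\sup|h|=1$.

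Then $h\in C^M(\mathbb R)$. With $\Omega=2L(3M+2)^2\lesssim1$, fact (F3) gives $\sup|h^{(j)}|\le\Omega^j$ for $j\le M$. In particular, $|h|\ge\frac12$ on an interval of length $1/\Omega$. Lemma A.2 therefore yields

$$\kappa:=\mathbb Eh(G_1)^2\ge cp/\Omega .$$

Let $Y$ consist of fewer than $2q$ of the variables $G_{i'}$ with $i'\ne i$, and let $\Sigma$ be the covariance of $(G_i,Y)$. By Lemma A.2, $\operatorname{Var}\mathbb E[G_i\mid Y]\le1-\lambda_{\min}(\Sigma)\le\frac14$. Hence (F4) gives

$$|\mathbb E[h(G_i)F(Y)]|\le2^{-M}\qquad\text{whenever }|F|\le1. \tag{11}$$

**Step 2: Encoding the labels.** For coefficients $|c_i|\le1$, expand the $2q$-th power of $\sum_ic_ih(G_i)$. A term in which some index occurs exactly once is bounded by (11). Every other term has $j\le q$ distinct indices and is bounded by $(Cp)^j$, by Lemma A.2. Thus

$$\mathbb E\Big(\sum_ic_ih(G_i)\Big)^{2q}\le n^{2q}2^{-M}+\sum_{j=1}^qn^jj^{2q}(Cp)^j\le(Cq^2np)^q .$$

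By Markov's inequality, $|\sum_ic_ih(G_i)|\lesssim\sqrt{np}$ with probability at least $1-n^{-20}$. Now define

$$v(w)=\frac1{\kappa d}\sum_iy_i\,h(G_i)\,x_i .$$

Apply the preceding estimate to each coordinate of $v$, and to each $\langle v,x_i\rangle$ with its $i$-th term removed. Lemma A.1(a) bounds the coefficients. The removed term is at most $1/\kappa\lesssim\sqrt{m/p}$ in absolute value. So for some $V=\Lambda^C\sqrt{m/p}$, the event

$$\mathcal G=\Big\{\|w\|\le2,\ \|v\|\le V,\ \max_i|\langle v,x_i\rangle|\le V\Big\}$$

has probability at least $1-n^{-18}$.

In $\mathbb E[h(G_i)\langle v,x_i\rangle]$, the diagonal term equals $y_i$. By (11), the other terms total at most $n2^{-M}/\kappa$. Since $|\langle v,x_i\rangle|\le n/\kappa\le n^3$ always,

$$\big|\mathbb E[\mathbf 1_{\mathcal G}\,h(G_i)\langle v,x_i\rangle]-y_i\big|\le2n^{-15}. \tag{12}$$

**Step 3: Realization by ReLU neurons.** Let $\psi(s)=\int_Ih'(b)\sigma(s-b)\,db$, so that $\psi'=h$. By (F3) and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $M$, with $\int Q\,d\nu=Q'(0)$ for every polynomial $Q$ of degree at most $M$. Taylor's theorem then gives

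$$\Big|\int\psi(s+\tau\delta)\,d\nu(\tau)-h(s)\delta\Big|\le\frac1{\Omega M!}\qquad\text{for }|\delta|\le1/\Omega. \tag{13}$$

Let $\pi$ be the image of the signed measure $\Omega V\,\mathbf 1_{\mathcal G}\,\mathbb P(dw)\,\nu(d\tau)\,h'(b)\,db$ under

$$(w,\tau,b)\mapsto u=\Big(w+\frac{\tau\,v(w)}{\Omega V},\,-b\Big).$$

Apply (13) with $s=G_i$ and $\delta=\langle v,x_i\rangle/(\Omega V)$. Together with (12), it shows that the output of $\pi$ at $x_i$ differs from $y_i$ by at most $2n^{-15}+V/M!\le n^{-4}$. Since $b$ has a density, the hyperplanes carry no mass.

**Step 4: Norm and sharpness.** We have $\|u\|\lesssim1$ on the support, and the factors in $\tau$ and $b$ have total variation $\lesssim1$. Hence $\int\|u\|\,d|\pi|\lesssim V$.

Because $b\ge t+1/L$ and $|\tau\delta|\le1/L$, we have $A(u)\subset B(w):=\{i:G_i>t\}$. By Lemma A.2,

$$\mathbb E\big[\mathbf 1\{i\in B(w)\}(d+|B(w)|)\big]\le p(d+1)+Cnp^2\lesssim np^2 .$$

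Lemma C.1 now gives $\|\theta\|^2\lesssim V$ and $S(\theta)\lesssim Vp^2$. □

**Lemma C.3** (Memorization in blocks)**.** *With probability at least $1-n^{-3}$, for every integer $1\le J\le d/\Lambda^2$ there is an interpolator with*

$$\|\theta\|^2\lesssim\frac n{\sqrt{Jd}},\qquad S(\theta)\le\frac{3\sqrt{Jd}}n,\qquad\mathcal R(\theta)\ge1-\frac1n.$$

*For $J=1$ one can take $S(\theta)=2\sqrt{d+1}/n$.*

*Proof.* Split $[n]$ into $\lceil n/J\rceil$ fixed blocks of size at most $J$. For a block $B$, let $E=X_BX_B^\top-d\,\mathrm{Id}$. We bound $E$ by the standard decoupling argument (cf. Vershynin, 2018). Since $E$ has zero diagonal, averaging over uniformly random subsets gives

$$\|E\|\le4\max_{U\subset B}\|X_UX_{B\setminus U}^\top\|.$$

Condition on $X_{B\setminus U}$ and apply (7) on a $\frac12$-net of the unit sphere of its row space, which has dimension at most $J$. After a union bound over $U$, with probability at least $1-n^{-10}$,

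$$\|E\|\le CK\sqrt{J+L}\,\|X_B\|\le CK\sqrt{J+L}\,\sqrt{d+\|E\|}.$$

As $K^2(J+L)\le2d/L^2$, this implies $\|E\|\le d/2$.

For each label occurring in $B$, let $A\subset B$ be the samples that carry it. Let $v$ be the least-norm solution of $X_Bv=\mathbf 1_A$, so that $\|v\|^2\le2J/d$. Put

$$\beta=K\sqrt{40JL/d}\le\tfrac12,\qquad u=(v,-\beta)/(1-\beta).$$

The preactivation of $u$ is $1$ on $A$ and negative on $B\setminus A$. By (7), it is negative on an independent example with probability at least $1-2n^{-20}$. A union bound over $J$, the blocks and the samples shows that each such $u$ is active exactly on its set $A$.

Use the neuron $(\pm\alpha,u/\alpha)$, with the sign of the label of $A$. The resulting network interpolates. It vanishes at a test point with probability at least $1-1/n$, which gives the bound on $\mathcal R$.

The matrix $H$ is block diagonal, with blocks $\alpha^{-2}\mathbf 1\mathbf 1^\top+\alpha^2\tilde X_A\tilde X_A^\top$ of norm at most $J/\alpha^2+2d\alpha^2$. Choose $\alpha^2=\sqrt{J/d}$ to obtain the sharpness bound. Since $\|u\|^2\lesssim J/d$, each of the at most $4n/J$ neurons has squared norm $\lesssim\sqrt{J/d}$. For $J=1$, the choice $\alpha^2=(d+1)^{-1/2}$ gives $H=2\sqrt{d+1}\,\mathrm{Id}$. □

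*Proof of Theorem 2.3.* Work on the events of Theorem 2.1 and Lemmas A.1 and C.3. The feasibility claim and the bound $N(\eta)\ge\eta/2$ follow from Lemmas A.3 and C.3.

For $\eta\le\eta_{\max}$, use Lemma C.3 with the largest admissible $J$ such that $3\eta\sqrt{Jd}\le2n$. If there is none, use the special network for $J=1$. In either case the network is $\eta$-stable, and $\|\theta\|^2\lesssim m+\eta$. This proves (iii). It also proves the upper bound in (i) for $\eta\ge m/\Lambda^{C_1}$, where $\Lambda^{C_1}$ is the factor in the sharpness bound of Lemma C.2.

For smaller $\eta$, use Lemma C.2 with

$$p=\min\big\{\tfrac14,\,(\Lambda^{C_1}\eta\sqrt m)^{-2/3}\big\}\ge\tfrac1{4m}.$$

The resulting network is $\eta$-stable, and $\|\theta\|^2\lesssim m^{1/2}+m^{2/3}\eta^{1/3}$. This completes (i).

For (ii), substitute $S\le2/\eta$ and $S\lesssim\|\theta\|^2$ into (4). This gives

$$\min\{\mathcal R,1\}\lesssim\Big(\frac{\|\theta\|^2}{m^{2/3}\eta^{1/3}}\Big)^{3/4}\qquad\text{and}\qquad\min\{\mathcal R,1\}\lesssim\frac{\|\theta\|^2}{\sqrt m}.$$

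The left side is at most one, so the second bound also holds with exponent $3/4$. The third term of $N_\star$ is covered by $\|\theta\|^2/\eta\ge\frac12$. For independent uniform labels, every network has $\mathcal R\ge1$, because $|z-1|+|z+1|\ge2$. The lower bound on $N(\eta)$ follows. □

## D. Proof of Theorem 3.1

For a unit vector $v$ orthogonal to the plane of an example, let $Z=\sqrt{d-\lambda^2}\,\langle v,\xi\rangle$. Its density is

$$p_Z(z)\propto\big(1-z^2/(d-\lambda^2)\big)_+^{(d-5)/2},$$

with a bounded normalizing factor. Differentiation shows that, for $i\le\ell$,

$$|p_Z^{(i)}(z)|\le C_\ell(1+|z|)^ie^{-z^2/4},\qquad\text{and}\qquad|(\log p_Z)'(z)|\le2|z|\ \text{ if }|z|\le L+1. \tag{14}$$

Constants $C_\ell$ depend only on $\ell$, so they are at most $L$ for large $n$.

**Lemma D.1.** *With probability at least $1-2n^{-3}$, every network satisfies $\mathcal R(\theta)\ge1-\Lambda^C\|\theta\|^2/k$.*

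*Proof.* We have $\mathcal R(\theta)\ge1-\mathbb E[yf_\theta(x)]$ and $\mathbb Ey=0$. It therefore suffices to prove $|\mathbb E[y\,\sigma(\langle v,x\rangle+b)]|\lesssim1/k$ for all unit $v$ and all $b$.

Apply Lemma A.1(b) to the independent spherical vectors $\sqrt d\,e_g$, and again to the vectors $\sqrt d\,e'_g$. With the stated probability,

$$\Big\|\sum_{g\in A}P_g\Big\|\le C(1+|A|L/d)\qquad\text{for all }A\subset[k].$$

Fix $v$, and number the planes so that $\tau_g=\|P_gv\|$ is nonincreasing. Then

$$\tau_g^2\le C(1/g+L/d). \tag{15}$$

Set $F_g(z)=\mathbb E\,\sigma(b+z+\sqrt{1-\tau_g^2}\,Z)$. The correlation equals $\frac1k\sum_gc_g$, where, for some angle $\vartheta_g$,

$$c_g=\frac1{2\ell}\sum_{j=1}^{2\ell}(-1)^jF_g\big(\lambda\tau_g\cos(\pi j/\ell-\vartheta_g)\big).$$

The alternating sum annihilates every trigonometric polynomial of degree below $\ell$. As $F_g$ is $1$-Lipschitz, we get $|c_g|\le\lambda$.

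If $\lambda\tau_g\le1$, then $\tau_g\le\frac12$. Since $F_g''$ is a shifted and rescaled copy of $p_Z$, (14) gives $\sup|F_g^{(\ell)}|\le C_\ell$. Taylor's theorem then gives $|c_g|\le C_\ell(\lambda\tau_g)^\ell$. Using (15) and then (6),

$$\sum_g|c_g|\le C_\ell\lambda\sum_g\min\{1,(\lambda\tau_g)^\ell\}\le C_\ell\lambda\Big(\sum_g\frac{\lambda^2}g+k\Big(\frac{\lambda^2L}d\Big)^{\ell/2}\Big)\le C_\ell\lambda^3L\lesssim1 .$$

□

**Lemma D.2.** *With probability at least $1-n^{-2}$, for every $p\in[1/n,1/4]$ there is an interpolator with $\|\theta\|^2\lesssim k/p$ and $S(\theta)\lesssim1/m+p/k$.*

*Proof.* With the stated probability, three properties hold.

- The sample is typical.
- Every cluster contains at most $C(n/k+L)\lesssim n/k$ samples, by Chernoff's bound.
- We have $\langle\mu,x_i\rangle\le\lambda-1$ for every center $\mu$ other than that of $x_i$.

For the third property, a center in the same plane gives at most $\lambda\cos(\pi/\ell)$. A center in another plane is uniform and independent of $x_i$, so all these inner products are at most $C\sqrt L$ with probability at least $1-n^{-3}$.

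Take $w,G_i,t$ as in Lemma A.2, which gives $\kappa':=\mathbb E\,\sigma(G_1-t)\ge cp/L^2$. The event $\mathcal G=\{\|w\|\le2,\ \max_i|G_i|\le L/2\}$ has probability at least $1-n^{-20}$. For each center $\mu$ with label $y_\mu$, take the image of $(y_\mu/\kappa')\,\mathbf 1_{\mathcal G}\,\mathbb P(dw)$ under

$$w\mapsto u=(w+L\mu,\,-L\lambda-t).$$

Let $\pi$ be the sum of these measures. On the cluster of $\mu$, the preactivation is $G_i-t$. On every other sample it is at most $-L/2$. By Cauchy–Schwarz, each output is within $n^{-10}/\kappa'\le n^{-4}$ of its label.

We have $\|u\|\lesssim1$, so $\int\|u\|\,d|\pi|\lesssim k/p$. A sample activates only neurons of its own center, and these are active only within that cluster. By Lemma A.2, the integral in the sharpness bound of Lemma C.1 is

$$\lesssim p^{-1}\big(pd+p^2n/k\big)=d+pn/k.$$

Lemma C.1 completes the proof. □

*Proof of Theorem 3.1.* Part (i) follows from Lemma D.1 and Theorem 2.3(i). Part (iii) is Theorem 2.3(iii).

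For (ii), let $\Lambda^{C_2}$ be the factor in the sharpness bound of Lemma D.2. If $\eta>m/\Lambda^{C_2}$, the claim is trivial. Otherwise take $p=\min\{\frac14,k/(\Lambda^{C_2}\eta)\}\ge1/n$. The resulting network is $\eta$-stable, so $N(\eta)\lesssim k+\eta$.

For $\theta\in\mathcal M_{\eta,\gamma}$, inequality (4) with $S\le2/\eta$ now gives

$$\min\{\mathcal R(\theta),1\}\lesssim\gamma^{3/4}\Big[\Big(\frac{k^3}{m^2\eta}\Big)^{1/4}+\Big(\frac\eta m\Big)^{1/2}\Big].$$

If $\eta>k$, the second term dominates and (ii) follows. If $\eta\le k$, then (4) with $S\lesssim\|\theta\|^2$ supplies the remaining bound $\gamma k/\sqrt m$. □

## E. Proof of Theorem 3.2

**Step 1: The flattest interpolators.** Put $\varrho=\sqrt{d+1}$. Almost surely the inputs are distinct points on a sphere, so each can be separated from the others by a hyperplane. With one suitably scaled neuron per sample we get $H=2\varrho\,\mathrm{Id}$. Hence the minimal sharpness is $2\varrho/n$.

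Now let $\theta$ be any interpolator with this sharpness. Then $H\preceq2\varrho\,\mathrm{Id}$, and (8) forces $H=2\varrho\,\mathrm{Id}$. Equality in (8) means that $\phi_{ji}=\varrho|a_j|$ and $\operatorname{sign}a_j=y_i$ whenever $\phi_{ji}>0$. A neuron active on two samples $i\ne i'$ would contribute $a_j^2(\varrho^2+\langle\tilde x_i,\tilde x_{i'}\rangle)>0$ to $H_{ii'}$. All contributions to this entry are nonnegative and $H_{ii'}=0$, so no such neuron exists.

Define the cone

$$\mathcal C_i=\{z:\langle z,\tilde x_{i'}\rangle\le0\text{ for all }i'\ne i\},$$

and let $\Pi_i$ be the projection onto it. The neurons active on sample $i$ have $u_j=\varrho|a_j|z_j$, with

$$z_j\in\mathcal C_i,\qquad\langle z_j,\tilde x_i\rangle=1,\qquad\sum_ja_j^2=1/\varrho.$$

Conversely, every such choice with the correct signs gives a flattest interpolator. The squared norm $\sum_ja_j^2(1+\varrho^2\|z_j\|^2)$ of these neurons is minimal exactly when every $z_j$ equals $z_i^\star=\Pi_i\tilde x_i/\|\Pi_i\tilde x_i\|^2$. Neurons active on no sample vanish at a norm minimizer. Thus every minimizer represents

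$$f(x)=\sum_iy_i\,\sigma(\langle z_i^\star,\tilde x\rangle).$$

The vectors $z_i^\star$ depend only on the inputs.

**Step 2: Reduction to one neuron.** Let $(x,y)$ be a test example from plane $g$, and let $g_i$ be the plane of sample $i$. From now on, expectations include the planes, the sample and the test example. Write $[\,\cdot\,]$ for clipping to $[-1,1]$. Then

$$\mathbb E\min\{\mathcal R(\theta_{\rm flat}),2\}\ge1-\mathbb E\big(y\,[f(x)]\big).$$

Let $f_0$ be the part of $f$ that comes from samples with $g_i\ne g$. Rotate the pair $(e_g,e_g')$ by $\pi/\ell$, and shift the indices $j$ in that plane accordingly. This preserves the joint law, all inputs and $f_0$, but it reverses $y$. Hence $\mathbb E(y\,[f_0(x)])=0$. Since clipping is $1$-Lipschitz and the samples are exchangeable,

$$\mathbb E\big(y\,[f(x)]\big)\le n\,\mathbb E\big(\mathbf 1\{g_1=g\}\min\{2,\sigma(\langle z_1^\star,\tilde x\rangle)\}\big). \tag{16}$$

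**Step 3: Removing the center.** Let $x^\circ$ be uniform on the sphere of radius $\sqrt d$. Take it independent of the planes, of all cluster indices, of $x_2,\dots,x_n$ and of $x$. Generate the noise direction of $x_1$ by normalizing $P_{g_1}^\perp x^\circ$, which gives the correct law. Put

$$u=\Pi_1\tilde x^\circ,\qquad u'=\Pi_1\tilde x_1.$$

Given the planes, $x$ is independent of $(u,u')$. So, outside an event of probability $O(n^{-3})$, the sample is typical and

$$\|P_{g_1}x^\circ\|,\ \|P_gx^\circ\|\le\lambda,\qquad|\langle u',\tilde x\rangle|\le\Lambda\|u'\|,\qquad|\langle u-u',\tilde x\rangle|\le\Lambda\|u-u'\|.$$

We call this the good event. On it, $\|x_1-x^\circ\|\le3\lambda$. Projections are $1$-Lipschitz, so $\|u-u'\|\le3\lambda<\Lambda$.

By Lemma A.1(a), the vector $(x_1,-\beta)$ with $\beta=CK\sqrt{dL}$ lies in $\mathcal C_1$. Therefore

$$\|u'\|\ge\frac{d-\beta}{\sqrt{d+\beta^2}}\ge\frac{\sqrt d}\Lambda .$$

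Since $z_1^\star=u'/\|u'\|^2$, on the good event we have

$$\sigma(\langle z_1^\star,\tilde x\rangle)\le\Lambda^2d^{-1/2}\,\mathbf 1\{\langle u,\tilde x\rangle>-\Lambda^2\}.$$

The index $g_1$ is uniform and independent of $(u,x,g)$. Hence (16) gives

$$\mathbb E\big(y\,[f(x)]\big)\le\frac{n\Lambda^2}{k\sqrt d}\,\mathbb P\big(\langle u,\tilde x\rangle>-\Lambda^2\big)+O(n^{-2}). \tag{17}$$

**Step 4: The activation probability.** We first use the leave-one-out argument for support vectors (Vapnik, 1998). Project $\tilde x^\circ$ onto the cone defined by all $n$ points $x_2,\dots,x_n,x$. By (F5), the residual is a nonnegative combination of at most $d+1$ of the constraint vectors. Deleting any other constraint leaves the projection unchanged. Thus at most $d+1$ of the points violate the projection computed without them. By exchangeability,

$$\mathbb P(\langle u,\tilde x\rangle>0)\le(d+1)/n. \tag{18}$$

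It remains to move the threshold from $0$ to $-\Lambda^2$. Write $u=(v,b)$. On the good event, $d\ge\Lambda^{10}$ gives $\|u\|\ge\sqrt d/(2\Lambda)\ge2(\lambda+1)$. Moreover,

$$\|u\|^2=\langle u,\tilde x^\circ\rangle\le\sqrt d\,\|P_g^\perp v\|+(\lambda+1)\|u\|.$$

It follows that $\|P_g^\perp v\|\ge\sqrt d/(8\Lambda^2)\ge L\Lambda^2$. This last inequality therefore holds with probability $1-O(n^{-3})$, and it does not involve the noise of the test example.

Condition on everything except that noise. Then $\langle u,\tilde x\rangle$ is a constant plus $\|P_g^\perp v\|Z$. By (14) and $\mathbb P(|Z|>L)\le n^{-3}$, for every $s\in\mathbb R$,

$$\mathbb P(Z>s-1/L)\le C\,\mathbb P(Z>s)+n^{-3}.$$

Together with (18), this gives $\mathbb P(\langle u,\tilde x\rangle>-\Lambda^2)\le Cd/n$. Substituting into (17) and using $k\le n$, we conclude that $\mathbb E(y\,[f(x)])\lesssim\sqrt d/k$. □
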